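# Unassisted exact simulation of bounded-rank channels can require a nearly maximal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubitt, Leung, Matthews and Winter determined the rate of fixed-length communication needed to simulate a classical channel exactly when shared randomness is free. Without shared randomness, they bounded the rate from below by the logarithm of the rank of the channel matrix. This bound is shown to be almost as far from the truth as it could be. For every $\epsilon>0$ and infinitely many $n$, an explicit channel with $n$ outputs, polynomially many inputs, and rank bounded in terms of $\epsilon$ alone needs at least $(1-\epsilon)\log n$ bits per use at every block length. This remains true if each transition probability for $q$ uses may be wrong by a factor $n^q$. With shared randomness, or with quantum messages, the rate for these channels is bounded independently of $n$. Small ranks are also treated: channels on $n$ symbols are given with rank three and rate $\log\log n+O(1)$, and with rank at most six and rate at least $\frac15\log n-O(1)$.

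## I. Introduction

A noisy channel can be simulated by sending noiseless messages, and the cost depends on what else the sender and receiver have. With shared randomness and vanishing error, the rate is the Shannon capacity [2]. Cubitt, Leung, Matthews and Winter [1] studied the stricter task in which the simulation is exact and the message has fixed length. They proved that shared randomness, entanglement and arbitrary non-signalling correlations then all give the same rate, and found a single-letter formula for it.

One simulation rate is left undetermined in [1], that of parties who share nothing. The one-shot cost is identified there as the positive rank of the channel matrix. Since the ordinary rank is multiplicative, its logarithm bounds the rate from below. From above there is the trivial protocol, in which the sender samples the output and transmits it. The same quantity has since been studied as an exact common information of order zero [4] and as the logarithm of the asymptotic nonnegative rank [3].

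One might hope that coding over long blocks brings the rate close to the rank bound, or at least well below the trivial one. We show that it need not. Channels of bounded rank exist for which no block code saves more than an $\epsilon$ fraction of the trivial protocol's bits. The best previous lower bound on the rate that we know of at bounded rank is of order $\log\log n$, where $n$ is the alphabet size.

## II. Overview

A channel $\mathcal N$ from $X$ to $Y$ is regarded as a matrix with rows indexed by $X$ and entries $\mathcal N(y|x)$. The *channel of* a nonnegative matrix without zero rows is obtained by dividing each row by its sum. Inequalities between matrices are entrywise, and $\log$ is to base 2. Further notation is collected in the appendix.

**Definition 1.** For a nonzero nonnegative matrix $M$, the *positive rank* $k_0(M)$ is the least $k$ such that $M=\sum_{t=1}^k u_tv_t^T$ with nonnegative vectors $u_t,v_t$. Its rate is
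$$K_0(M):=\lim_{q\to\infty}\frac1q\log k_0(M^{\otimes q})=\inf_{q\ge1}\frac1q\log k_0(M^{\otimes q}).$$

For a channel, $k_0$ is the least number of messages that allows exact simulation with local randomness only [1]. Both quantities are unchanged by transposition and by positive rescaling of rows or columns. Neither increases on passing to a submatrix.

Let $K_0^{\rm SR}$ be the rate with free shared randomness. The results of [1], together with the trivial upper bound, read
$$K_0^{\rm SR}(\mathcal N)=\log\sum_y\max_x\mathcal N(y|x),\tag{1}$$
$$\log\operatorname{rank}\mathcal N\le K_0(\mathcal N)\le\log\min\{|X|,|Y|\}.\tag{2}$$
If the rank is at most two, the output distributions lie on a line segment, and the first inequality in (2) is an equality. Our question is how far $K_0$ can move towards the right-hand side of (2) when the rank is a larger constant.

### A. Structure of the paper

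Section III reviews the known bounds and treats small ranks. The rate is already unbounded at rank three (Theorem 3), and it can be a constant fraction of $\log n$ at rank six (Theorem 4). Section IV, whose proofs are independent of Section III, contains the main result: at bounded rank the fraction can be arbitrarily close to one (Theorem 6). That section ends with the resulting gaps between unassisted and assisted simulation.

## III. Channels of small rank

### A. Known lower bounds

Generic $n\times n$ matrices of rank three, arising from polygons or from squared distances, have positive rank $\Omega(\sqrt n)$ [5], [6]. The proofs count algebraically independent parameters. A tensor power has no more such parameters than its factor, so they say nothing about $K_0$. Nor can a one-shot bound simply be raised to the $q$th power, since positive rank is not multiplicative (see [3]).

Besides the rank, the standard bounds that do apply to $K_0$ are Wyner's common information [8] and the fractional number of rectangles needed to cover the support [7], [3]. Two results can be read as bounds of the second kind.

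* Kwan, Sauermann and Zhao [9] construct $n\times n$ matrices whose support contains only small rectangles. These have $K_0\ge(1-o(1))\log n$, but the bound on their rank is $2^{O(\sqrt{\log n}\log\log n)}$.
* The discrepancy bound of Göös, Harms, Richter and Sofronova [10] for point–line incidence gives $n\times n$ matrices of rank at most six with $K_0=\Omega(\log\log n)$.

The arguments below use the sizes of the entries, and not only the pattern of zeros.

### B. A bound for all block lengths

The next lemma is a form of Fiorini's hyperplane separation bound (see [11]) for tensor powers. As in direct product theorems for discrepancy [12], it rests on the multiplicativity of a matrix norm. Here $\|\cdot\|$ is the operator norm and $\langle W,M\rangle=\sum_{x,y}W(x,y)M(x,y)$.

**Lemma 2.** Let $M$ be a nonzero nonnegative $n\times n$ matrix, let $W=W_0+W_1+\dots+W_h$ be a sum of real matrices, and let $\theta_1,\dots,\theta_h,\Gamma>0$. Suppose that $M=0$ on the support of $W_0$, that $M\le\theta_l$ on the support of $W_l$ for $l\geq1$, and that
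$$\Big\|\sum_{l=1}^h\omega_l\theta_lW_l\Big\|\le\Gamma$$
for all complex $\omega_l$ of modulus one. Then $2^{K_0(M)}\ge\langle W,M\rangle/(n\Gamma)$.

**Proof.** Let $uv^T$ be a nonzero term of a nonnegative factorisation of $M^{\otimes q}$, so that $uv^T\le M^{\otimes q}$. Expand $W^{\otimes q}$. Products containing $W_0$ contribute nothing to $u^TW^{\otimes q}v$.

Group the other products by their type $\tau=(\tau_1,\dots,\tau_h)$, where $\tau_l$ counts the factors $W_l$. Let $Z_\tau$ be the sum of the products of type $\tau$, and put $\theta^\tau=\prod_l\theta_l^{\tau_l}$. Then $M^{\otimes q}\le\theta^\tau$ on the support of $Z_\tau$. Moreover, $\theta^\tau Z_\tau$ is the coefficient of $\omega^\tau$ in $(\sum_l\omega_l\theta_lW_l)^{\otimes q}$. Extracting it by averaging over the phases gives
$$\theta^\tau\|Z_\tau\|\le\Gamma^q.$$

Let $\Theta$ bound all the $\theta_l$ and all entries of $M$. Rescale so that $\max u=1$, and hence $\max v\le\Theta^q$. Then
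$$u^TZ_\tau v=\int_0^1\!\int_0^{\Theta^q}\mathbf 1_{u>\alpha}^T\,Z_\tau\,\mathbf 1_{v>\beta}\;d\beta\,d\alpha .$$
The integrand has modulus at most $n^q\|Z_\tau\|$, and it vanishes when $\alpha\beta\ge\theta^\tau$. The remaining region has area $\theta^\tau(1+\ln(\Theta^q/\theta^\tau))=O(q)\,\theta^\tau$. Thus $|u^TZ_\tau v|\le O(q)(n\Gamma)^q$.

Summing over the types and over the terms of an optimal factorisation,
$$\langle W,M\rangle^q\le k_0(M^{\otimes q})\,O(q)\,(q+1)^h\,(n\Gamma)^q .$$
The claim is trivial unless $\langle W,M\rangle>0$. In that case take $q$th roots and let $q\to\infty$. ∎

### C. Rank three

**Theorem 3.** For $n\ge3$, let $\mathcal D_n$ be the channel of the matrix $(x-y)^2$, $x,y\in[n]$. It has rank three, and
$$\log\log n-7\le K_0(\mathcal D_n)\le\log\log n+2 .$$

**Proof.** Expanding the square shows that the rank is at most three, and the leading $3\times3$ minor is nonzero. Hrubeš [13] proved that the positive rank is at most $2\log n+2$, which gives the upper bound.

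For the lower bound put $h=\lfloor\log_3n\rfloor$, and embed $\{0,1\}^h$ in $[n]$ by $\iota(x)=1+\sum_lx_l3^{l-1}$. It suffices to treat the $2^h\times2^h$ matrix $M(x,y)=36(\iota(x)-\iota(y))^2$. Its diagonal is zero. If $l$ is the highest position in which $x$ and $y$ differ, then
$$9^l\le M(x,y)\le9^{l+1}.$$

Let $E_l$ be the matrix that averages over the lowest $l$ bits, with $E_0=I$. The matrices $\Pi_l=E_{l-1}-E_l$ are mutually orthogonal projections, and $M\le9^{l+1}$ on the support of $\Pi_l$. The matrix
$$F_j:=2E_j-E_{j-1}=I-\sum_{l<j}\Pi_l-2\Pi_j$$
is stochastic, and is supported on the pairs whose highest differing position is $j$. Therefore $W=\sum_{j=1}^h9^{-j}F_j$ satisfies $\langle W,M\rangle\ge h2^h$. For some scalar $\kappa$,
$$W=\kappa I-\sum_{l=1}^h\gamma_l\Pi_l,\qquad \gamma_l=2\cdot9^{-l}+\sum_{j=l+1}^h9^{-j}\le3\cdot9^{-l}.$$

Apply Lemma 2 with $W_0=\kappa I$, $W_l=-\gamma_l\Pi_l$ and $\theta_l=9^{l+1}$. Orthogonality allows $\Gamma=27$, so $2^{K_0}\ge h/27\ge(\log n)/108$. ∎

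### D. Rank six

At rank six the bound can be made exponentially larger, by using near-incidences of points and lines. Fourier estimates for related matrices appear in [14], [15] and [10].

**Theorem 4.** Let $X$ consist of the $n=2m^2$ points of $\frac1m\mathbb Z^2$ in $D=[0,1)\times[-1,1)$, where $m$ is a positive integer. The channel $\mathcal P_m$ of the matrix
$$M(x,y)=(x_2+y_2-x_1y_1)^2,\qquad x,y\in X,$$
has rank at most six, and $K_0(\mathcal P_m)\ge\frac15\log n-11$.

**Proof.** The function $\zeta(x,y)=x_2+y_2-x_1y_1$ has rank at most three, so its square has rank at most six. The bound on $K_0$ is negative unless $m\ge2^{15}$, which we assume. Put $w=1/m$ and $\delta=m^{-4/5}$, so that $8w\le\delta\le\frac12$ and $w^2=\delta^{5/2}$.

For integrable $f$, let $L_f$ be the operator on $L^2([0,1)\times\mathbb R)$ with kernel $f(\zeta(x,y))$. A Fourier transform in the second variable gives
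$$\widehat{L_fg}(x_1,\xi)=\hat f(\xi)\int_0^1e^{-2\pi i\xi x_1y_1}\,\hat g(y_1,-\xi)\,dy_1 .$$
By Cauchy–Schwarz and Plancherel, the kernel $e^{-2\pi i\xi x_1y_1}$ has norm at most $\min\{1,|\xi|^{-1/2}\}$ on $L^2([0,1))$. Hence
$$\|L_f\|\le\sup_\xi|\hat f(\xi)|\min\{1,|\xi|^{-1/2}\}.$$
Let $\phi$ and $\nu$ be the uniform probability densities on $[\delta/2,\delta]$ and $[0,w]$. Then $\|L_\nu\|\le1$. Since $|\hat\phi(\xi)-\hat\nu(\xi)|\le\min\{2,2\pi\delta|\xi|\}\le4\sqrt{\delta|\xi|}$, also $\|L_{\phi-\nu}\|\le4\sqrt\delta$.

Divide $D$ into squares of side $w$ with lower left corners in $X$. Let $W_f(x,y)$ be the integral of $f(\zeta)$ over the product of the squares of $x$ and $y$. Then $\|W_f\|\le m^{-2}\|L_f\|$.

Rounding both points down to their corners changes $\zeta$ by at most $2w$. So $M\le4\delta^2$ on the support of $W_{\phi-\nu}$, and $M\le9w^2$ on that of $W_\nu$. Lemma 2 applies to $W_\phi=W_{\phi-\nu}+W_\nu$ with
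$$\Gamma=m^{-2}(16\delta^{5/2}+9w^2)=25m^{-2}\delta^{5/2}.$$

On the support of $W_\phi$ we have $M\ge\delta^2/16$. Whenever $x_2\ge\frac12$, the integral of $\phi(\zeta)$ over $y_2\in[-1,1)$ equals one, so the entries of $W_\phi$ sum to at least $\frac12$. Thus
$$2^{K_0}\ge\frac{\delta^2/32}{50\,\delta^{5/2}}=\frac{m^{2/5}}{1600}\ge2^{-11}n^{1/5}.\qquad∎$$

## IV. Nearly maximal rate at bounded rank

### A. The channels

The outputs will be lattice points and the inputs hyperplanes. As in [9], the matrix is the square of a polynomial in an inner product. Here the degree stays bounded as the alphabets grow. The roots are placed at several scales, with much higher multiplicities at the larger scales.

**Definition 5.** For integers $d,m\ge2$ put
$$J=\lceil\log d\rceil,\qquad s_j=m^{3j+3},\qquad \ell_j=(9d^3)^{j+1},\qquad\Lambda=m^{3J+1},$$
and let $\Xi=[0,\Lambda)^d\times[0,2dm\Lambda)$. The alphabets are
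$$X=\{(a,c)\in\Xi:\ a\in\mathbb Z^d,\ c\in\mathbb Z+\tfrac12\},\qquad Y=[m]^d,$$
and $n=|Y|=m^d$. For $x=(a,c)\in\mathbb R^{d+1}$ write $z(x,y)=c-\langle a,y\rangle$. Set
$$p(t)=\prod_{l=3}^{d+2}(l-t),\qquad P(z)=\prod_{j=0}^{J-1}p(z/s_j)^{\ell_j}.$$
The *lattice channel* $\mathcal L_{d,m}$ is the channel of the $X\times Y$ matrix $M(x,y)=P(z(x,y))^2$.

The roots of $P$ are integers, while $z$ takes half-integer values on $X\times Y$. So every transition probability is positive, and bounds based on the support are trivial for this channel. The number of inputs is $n^{O(\log d)}$.

Each row of $M$ is a polynomial in $y$ of degree at most $2\deg P$, and $\deg P\le2d(9d^3)^J$. Consequently
$$\operatorname{rank}\mathcal L_{d,m}\le r_d:=(2\deg P+1)^d,\qquad\log r_d=O(d\log^2d),\tag{3}$$
whatever the value of $m$.

**Theorem 6.** Fix $d\ge2$ and put $\epsilon_d=(3\lceil\log d\rceil+3)/d$. For all sufficiently large $m$, the following holds for every $q\ge1$. If a channel $\mathcal N$ from $X^q$ to $Y^q$ satisfies
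$$n^{-q}\,\mathcal L_{d,m}^{\otimes q}\le\mathcal N\le n^q\,\mathcal L_{d,m}^{\otimes q},$$
then $k_0(\mathcal N)\ge n^{(1-\epsilon_d)q}$. In particular,
$$K_0(\mathcal L_{d,m})\ge(1-\epsilon_d)\log n .$$

The proof has three steps. First, a simulation covers the pairs with $|z|\le s_0$ in every coordinate by rectangles on which $M^{\otimes q}$ is not too small. Second, within the range of any one scale, no pair in such a rectangle can be close to the roots at that scale in many coordinates. Third, this forces the rectangle's count of near-incidences at scale $s_j$ to be at most about the square root of its count at scale $s_{j+1}$. After $J$ square roots very little is left, so many rectangles are needed.

From now on, $C\geq1$ denotes a constant that depends only on $d$ and may change from line to line. We assume that $m$ is large in terms of $d$. Neither convention involves $q$.

For $x\in\Xi$, let $\bar x$ be the point of $X$ in the same half-open unit lattice cube. Then
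$$|z(x,y)-z(\bar x,y)|\le dm+\tfrac12\le m^2=s_0/m.\tag{4}$$

**Lemma 7.** All entries of $M$ are at most $m^C$. For $0\le j<J$ put $U_j=6d^2\sum_{i<j}\ell_i$. Then, for $x\in\Xi$, $y\in Y$ and $z=z(x,y)$:

1. If $|z|\le s_0$, then $M(\bar x,y)\ge1$.
2. If $|z|\le(d+3)s_j$, then $M(\bar x,y)\le Cm^{U_j}$.
3. If $|z/s_j-l|\le1/m$ for some $l\in\{3,\dots,d+2\}$, then $M(\bar x,y)\le Cm^{U_j-2\ell_j}$.

Moreover, $U_j-2\ell_j/d\le-6d^2$.

**Proof.** The first claim follows from $|z|\le2dm\Lambda$. Write $\bar z=z(\bar x,y)$.

In case 1, (4) gives $|\bar z/s_i|\le2$ for every $i$, and $p\ge1$ on $[-2,2]$.

In cases 2 and 3 we have $|\bar z|\le(d+4)s_j$. So $|p(\bar z/s_i)|\le C$ for $i\ge j$, while
$$|p(\bar z/s_i)|\le Cm^{3(j-i)d}\le Cm^{3d^2}\quad\text{for }i<j.$$
This proves case 2. In case 3, (4) also gives $|\bar z/s_j-l|\le2/m$, and hence $|p(\bar z/s_j)|\le C/m$.

Finally, $U_j\le12d^2(9d^3)^j$ and $2\ell_j/d=18d^2(9d^3)^j$. ∎

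### B. Test functions

We split a majorant of the indicator of $[-1,1]$ into a part concentrated near the roots of $p$ and a part with $d$ vanishing moments. The latter plays the role of a dual polynomial, as in [16].

By Lagrange interpolation there are numbers $\lambda_3,\dots,\lambda_{d+2}$, depending only on $d$, such that the signed measure
$$\mu=\mathbf 1_{[-1,1]}(t)\,dt-\sum_{l=3}^{d+2}\lambda_l\delta_l$$
annihilates every polynomial of degree less than $d$. Here $\delta_l$ is the unit mass at $l$. With $b=m\mathbf 1_{[-1/m,1/m]}$, define
$$\phi=\mathbf 1_{[-1,1]}*b,\qquad\nu(t)=\sum_l\lambda_l\,b(t-l),\qquad\psi=\phi-\nu=\mu*b .$$
All three functions vanish outside $[-d-3,d+3]$, and $\phi\ge\mathbf 1_{[-1,1]}$. Furthermore,
$$\|\nu\|_2^2\le Cm,\qquad\|\psi\|_2^2\le Cm,\qquad|\hat\psi(\xi)|\le C|\xi|^d.\tag{5}$$
The first two bounds follow from $\|b\|_2^2=2m$. For the third, use $|\hat b|\le2$, and subtract from $e^{-2\pi i\xi t}$ its Taylor polynomial of degree $d-1$ before integrating against $\mu$.

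**Lemma 8.** Let $s>0$, and let $Q\subset\mathbb R^{d+1}$ be an axis-parallel cube of side $ms$ with its uniform probability measure. For $f\in\{\psi,\nu\}$ define $T_f:\mathbb R^Y\to L^2(Q)$ by
$$(T_fv)(x)=\sum_{y\in Y}v(y)\,f\big(z(x,y)/s\big),$$
where $\mathbb R^Y$ has the Euclidean norm. Then $\|T_\psi\|^2\le C$ and $\|T_\nu\|^2\le Cn$.

**Proof.** Since $z$ is linear in $x$, we may take $s=1$. Let $Q'$ be the projection of $Q$ to the $a$-coordinates, and put $V(\theta)=\sum_yv(y)e^{-2\pi i\langle\theta,y\rangle}$. Extending the integral over $c$ to the whole line and applying Plancherel's theorem,
$$\|T_fv\|^2\le\frac1m\int_{\mathbb R}|\hat f(\xi)|^2\;\mathbb E_{a\in Q'}|V(\xi a)|^2\,d\xi .$$
We always have $|V|^2\le n\|v\|^2$. With (5), this proves the claim for $\nu$.

If $|\xi|\ge1/m$, then $\xi Q'$ is a cube of side at least one. It therefore lies in a cube whose side is an integer and at most twice as long. The mean of $|V|^2$ over the larger cube is $\|v\|^2$, by periodicity and Parseval's identity. Hence $\mathbb E_a|V(\xi a)|^2\le2^d\|v\|^2$ for these $\xi$. Splitting the integral at $|\xi|=1/m$ and using (5),
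$$\|T_\psi\|^2\le\frac{2^d}{m}\|\psi\|_2^2+\frac nm\cdot\frac2m\cdot Cm^{-2d}\le C.\qquad∎$$

### C. Heavy rectangles

Call a rectangle $A\times B\subseteq X^q\times Y^q$ *heavy* if $M^{\otimes q}\ge n^{-4q}$ everywhere on it. Let $\mathbf x=(x_1,\dots,x_q)$ be uniform on $\Xi^q$, and write $\mathbf 1_A$ for the indicator of the event $(\bar x_1,\dots,\bar x_q)\in A$. For any rectangle and $0\le j\le J$, define
$$e_j(A\times B)=\mathbb E\Big[\mathbf 1_A\cdot\#\{\mathbf y\in B:\ |z(x_i,y_i)|\le s_j\text{ for all }i\}\Big].$$

**Lemma 9.** Every heavy rectangle has $e_0\le(Cm^2)^q$.

**Proof.** We show that, with $G=(Cm)^q$,
$$e_j\le\sqrt{G\,e_{j+1}}\qquad(0\le j<J).\tag{6}$$
Since $e_J\le n^q$ and $2^J\ge d$, iterating (6) gives $e_0\le G\,n^{q/d}=Gm^q$, as required.

Fix $j$ and abbreviate $t_i=z(x_i,y_i)/s_j$. For $S\subseteq[q]$ let
$$F_S(\mathbf x)=\sum_{\mathbf y\in B}\ \prod_{i\in S}\nu(t_i)\prod_{i\notin S}\psi(t_i).$$
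Because $\nu+\psi=\phi\ge\mathbf 1_{[-1,1]}$,
$$e_j\le\sum_{S\subseteq[q]}\mathbb E[\mathbf 1_AF_S].\tag{7}$$

*Terms with $|S|\ge q/d$.* Suppose that $\bar{\mathbf x}\in A$ and that the summand of some $\mathbf y\in B$ is nonzero. Then case 2 of Lemma 7 applies in every coordinate, and case 3 applies in those of $S$. So
$$M^{\otimes q}(\bar{\mathbf x},\mathbf y)\le\big(Cm^{U_j-2\ell_j/d}\big)^q\le\big(Cm^{-6d^2}\big)^q<m^{-4dq}=n^{-4q}.$$
This contradicts heaviness, so these terms of (7) vanish.

*Terms with $|S|<q/d$.* Since $ms_j$ divides $\Lambda$, cubes of side $ms_j$ tile $\Xi$. Their $q$-fold products $\mathbf Q$ tile $\Xi^q$. Let $B_{\mathbf Q}$ consist of those $\mathbf y\in B$ for which some $\mathbf x\in\mathbf Q$ has $|t_i|\le d+3$ for all $i$.

Only these $\mathbf y$ contribute to $F_S$ on $\mathbf Q$. There, $F_S$ is the image of the indicator vector of $B_{\mathbf Q}$ under a tensor product of $q$ operators from Lemma 8. Operator norms multiply, and $n^{|S|}\le m^q$, so
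$$\mathbb E[F_S^2\mid\mathbf Q]\le(Cm)^q\,|B_{\mathbf Q}| .$$
Apply Cauchy–Schwarz within each tile, and then concavity of the square root across tiles:
$$|\mathbb E[\mathbf 1_AF_S]|\le\mathbb E_{\mathbf Q}\sqrt{(Cm)^q\,|B_{\mathbf Q}|\;\mathbb E[\mathbf 1_A\mid\mathbf Q]}\le\sqrt{(Cm)^q\,\mathbb E\big[\mathbf 1_A|B_{\mathbf Q}|\big]}.$$
In the last expression, $\mathbf Q$ is the tile containing $\mathbf x$.

Within one cube, $z(\cdot,y)$ varies by at most $(dm+1)ms_j$. So for $\mathbf y\in B_{\mathbf Q}$, *every* $\mathbf x\in\mathbf Q$ satisfies
$$|z(x_i,y_i)|\le\big(d+3+(dm+1)m\big)s_j\le m^3s_j=s_{j+1}\quad\text{for all }i.$$
It follows that $\mathbb E[\mathbf 1_A|B_{\mathbf Q}|]\le e_{j+1}$. There are $2^q$ terms in (7), and absorbing this factor into $C^q$ proves (6). ∎

### D. From simulations to rectangles

**Lemma 10.** Let $u,v$ be nonnegative vectors with $uv^T\le\Theta$, and let $0<\theta\le\Theta$. The entries where $uv^T\ge\theta$ can be covered by at most $1+\log(\Theta/\theta)$ rectangles, on each of which $uv^T\ge\theta/2$.

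**Proof.** We may assume $\max u=1$, so that $v\le\Theta$. For integers $0\le i\le\log(\Theta/\theta)$, take the rectangles
$$\{2^{-i-1}<u\le2^{-i}\}\times\{v\ge2^i\theta\}.$$
On each of them $uv^T>\theta/2$. An entry with $u(x)v(y)\ge\theta$ has $u(x)\ge\theta/\Theta$, and so lies in one of them. ∎

**Proof of Theorem 6.** Let $k=k_0(\mathcal N)$, so that $k\le n^q$. Undoing the normalisation of the rows gives nonnegative vectors with
$$n^{-q}M^{\otimes q}\le\sum_{t=1}^ku_tv_t^T\le n^qM^{\otimes q}.$$
At every entry where $M^{\otimes q}\ge1$, some term is at least $\theta=n^{-2q}$. By Lemma 7, all terms are bounded by $\Theta=m^{Cq}$.

Apply Lemma 10 to each term. It yields at most $1+Cq\log m\le m^q$ rectangles, on which $M^{\otimes q}\ge n^{-3q}/2\ge n^{-4q}$. Thus at most $km^q$ heavy rectangles cover all entries where $M^{\otimes q}\ge1$.

By case 1 of Lemma 7, these rectangles contain $(\bar{\mathbf x},\mathbf y)$ for every pair counted in $e_0(X^q\times Y^q)$. Lemma 9 now gives
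$$e_0(X^q\times Y^q)\le k\,m^q\,(Cm^2)^q .$$

For any $a\in[0,\Lambda)^d$ and $y\in Y$ we have $0\le\langle a,y\rangle<dm\Lambda$. So a uniform $c$ satisfies $0\le z\le s_0$ with probability $s_0/(2dm\Lambda)$, and
$$e_0(X^q\times Y^q)\ge\Big(\frac{ns_0}{2dm\Lambda}\Big)^q=\Big(\frac{m^{d-3J+1}}{2d}\Big)^q .$$
Comparing the two bounds,
$$k\ge\big(m^{d-3J-2}/C\big)^q\ge m^{(d-3J-3)q}=n^{(1-\epsilon_d)q}.\qquad∎$$

### E. Gaps between unassisted and assisted simulation

All the channels above become cheap once shared randomness or quantum messages are allowed. We need two elementary facts. The second is the usual link between entrywise square roots and quantum communication (compare [17]).

**Proposition 11.**

1. Every channel satisfies $K_0^{\rm SR}(\mathcal N)\le\log\operatorname{rank}\mathcal N$.
2. If $\mathcal N$ is the channel of a matrix $\langle\alpha_x,\beta_y\rangle^2$ with $\alpha_x,\beta_y\in\mathbb R^r$, then one quantum message of dimension at most $r$ simulates $\mathcal N$ exactly, with no shared resource.

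**Proof.** For each $y$ choose an input $g(y)$ maximising $\mathcal N(y|\cdot)$. The $Y\times Y$ matrix with entries $\mathcal N(y'|g(y))$ is stochastic, so its eigenvalues have modulus at most one. At most $\operatorname{rank}\mathcal N$ of them are nonzero. Its trace is the sum in (1), which proves the first claim.

For the second, project the $\alpha_x$ onto the span of the $\beta_y$, where $\Sigma=\sum_y\beta_y\beta_y^T$ is invertible. The sender transmits the state proportional to $\Sigma^{1/2}\alpha_x$. The receiver measures the rank-one POVM with vectors $\Sigma^{-1/2}\beta_y$, and obtains $y$ with probability proportional to $\langle\alpha_x,\beta_y\rangle^2$. ∎

In particular, one qubit simulates $\mathcal D_n$ and one qutrit simulates $\mathcal P_m$.

**Corollary 12.** For every $0<\epsilon\le\frac12$ there is an $r$, with $\log r=O(\epsilon^{-1}\log^3(1/\epsilon))$, such that for infinitely many $n$ some channel with $n$ outputs, positive entries and rank at most $r$ has the following properties.

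1. Its rate with free shared randomness is at most $\log r$.
2. An unassisted quantum message of dimension at most $r$ simulates one use exactly.
3. For every $q$, an exact simulation of $q$ uses with $k$ classical messages and a shared random variable taking $k'$ values has $kk'\ge n^{(1-\epsilon)q}$.

**Proof.** Choose $d=O(\epsilon^{-1}\log(1/\epsilon))$ with $\epsilon_d\le\epsilon$, and take $\mathcal L_{d,m}$ with $m$ large and $r=r_d$. The degree count behind (3) also bounds the rank of the matrix $P(z(x,y))$ by $r$. So Proposition 11 gives the first two properties.

For the third, the sender could sample the shared variable herself and transmit it along with her message. This is an unassisted simulation with $kk'$ messages, to which Theorem 6 applies. ∎

**Remark 13.** Applying the proof to $M^T$ gives the same lower bound for a channel with $n$ inputs and polynomially many outputs. As a by-product, the case $q=1$ translates through [9, Lemma 2.4] into polytopes of bounded dimension with at most $n$ facets and extension complexity at least $n^{1-\epsilon}$.

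## V. Conclusion

For every channel with $n$ outputs,
$$K_0^{\rm SR}(\mathcal N)\le\log\operatorname{rank}\mathcal N\le K_0(\mathcal N)\le\log n .$$
The middle inequality, from [1], is an equality up to rank two. Beyond that we found:

| Rank | Channel | Unassisted rate $K_0$ |
|---|---|---|
| $3$ | $\mathcal D_n$ | $\log\log n+O(1)$ |
| at most $6$ | $\mathcal P_m$ | at least $\frac15\log n-11$ |
| at most $r_d$ | $\mathcal L_{d,m}$, $m$ large | at least $(1-O(\frac{\log d}{d}))\log n$ |

So no upper bound of the form $K_0\le f(\operatorname{rank}\mathcal N)+\gamma\log n$ holds for any function $f$ and constant $\gamma<1$. For the lattice channels, any protocol that attains the assisted rate (1) needs a fixed-length shared random string of nearly $\log n$ bits per use.

Several questions remain. We have not found the smallest rank at which the rate can grow in proportion to $\log n$. In Theorem 6 one alphabet is polynomially larger than the other, and we have not shown that both can have size $n$. The rank in Corollary 12 is at least exponential in $1/\epsilon$, and it would be interesting to know whether a polynomial suffices.

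## Appendix: Notations

* $[n]$: the set $\{1,\dots,n\}$.
* $q$: the block length.
* $k_0$, $K_0$: positive rank, and its logarithmic rate under tensor powers.
* $K_0^{\rm SR}$: the exact simulation rate with free shared randomness.
* $\mathbf 1$: an indicator function or vector.
* $\hat f(\xi)$: the Fourier transform $\int f(t)e^{-2\pi i\xi t}\,dt$.
* $s_j$, $\ell_j$: the scales and multiplicities of the roots of $P$.
* $\Xi$, $\bar x$: the continuous input box, and rounding from $\Xi$ to $X$.
* $e_j$: a rectangle's expected number of near-incidences at scale $s_j$.

## References

[1] T. S. Cubitt, D. Leung, W. Matthews and A. Winter, "Zero-error channel capacity and simulation assisted by non-local correlations," *IEEE Trans. Inf. Theory* 57 (2011); arXiv:1003.3195.

[2] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory* 48 (2002).

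[3] Y. M. Chee, Q.-T. Le and H. Ta, "On the asymptotic nonnegative rank of matrices and its applications in information theory," arXiv:2308.07187.

[4] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory* 66 (2020).

[5] S. Fiorini, T. Rothvoß and H. R. Tiwary, "Extended formulations for polygons," *Discrete Comput. Geom.* 48 (2012).

[6] Y. Shitov, "Euclidean distance matrices and separations in communication complexity theory," arXiv:1607.08097.

[7] M. Karchmer, E. Kushilevitz and N. Nisan, "Fractional covers and communication complexity," *SIAM J. Discrete Math.* 8 (1995).

[8] G. Braun, R. Jain, T. Lee and S. Pokutta, "Information-theoretic approximations of the nonnegative rank," *Comput. Complexity* 26 (2017).

[9] M. Kwan, L. Sauermann and Y. Zhao, "Extension complexity of low-dimensional polytopes," arXiv:2006.08836.

[10] M. Göös, N. Harms, F. K. Richter and A. Sofronova, "No constant-cost protocol for point–line incidence," arXiv:2604.03805.

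[11] T. Rothvoss, "The matching polytope has exponential extension complexity," *J. ACM* 64 (2017).

[12] T. Lee, A. Shraibman and R. Špalek, "A direct product theorem for discrepancy," *Proc. CCC* (2008).

[13] P. Hrubeš, "On the nonnegative rank of distance matrices," *Inform. Process. Lett.* 112 (2012).

[14] H. Hatami, K. Hosseini and S. Lovett, "Sign rank vs discrepancy," *Proc. CCC* (2020).

[15] M. Ahmed, T.-M. Cheung, H. Hatami and K. Sareen, "Communication complexity and discrepancy of halfplanes," *Proc. SoCG* (2024).

[16] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.* 40 (2011).

[17] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," arXiv:1111.0837.
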